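# Domination of Conic Relaxations for MAP Estimation: A Threshold at Matrices of Order Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum a posteriori (MAP) estimation in a discrete random field is commonly approximated by a convex relaxation. Kumar, Kolmogorov and Torr showed that the standard linear programming (LP) relaxation dominates many quadratic and second order cone programming (SOCP) relaxations, but not all of them. We ask which relaxations are dominated by *some* small LP. We study three classes: (i) convex quadratic constraints on the ±1 variables, with arbitrary real coefficients; (ii) general second order cone constraints whose entries take rational values of polynomial bit length at the labellings; and (iii) linear matrix inequalities of fixed order.

Every relaxation in classes (i) and (ii) is dominated, with no error, by an LP of polynomially related size. In contrast, we give a relaxation on $n$ binary variables, with a single $3\times3$ matrix inequality and $O(n)$-bit coefficients, such that every LP or SOCP relaxation dominating it has size at least $2^{n/6-O(\log n)}$. Here feasibility regions may not depend on the potentials. More generally, one inequality of order $2s-1$ can require exponentially many of order $s$. For each fixed $k\ge3$, the same proof shows that an LP or SOCP which approximates the $k\times k$ positive semidefinite matrices of unit trace within $\varepsilon$ has size at least $\varepsilon^{-(k-2)/4+o(1)}$. Thus the logarithmic approximation of Ben-Tal and Nemirovski does not extend beyond order two.

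## 1 Introduction

Many tasks in computer vision amount to finding the most probable labelling of a discrete random field. Consider $n$ random variables, $h$ labels and a set $\mathcal E$ of neighbouring pairs. Given unary and pairwise potentials $\theta$, a labelling $f$ has energy
$$Q(f;\theta)=\sum_a\theta^1_{a;f(a)}+\sum_{(a,b)\in\mathcal E}\theta^2_{ab;f(a)f(b)}.$$
MAP estimation asks for a labelling of least energy. The problem is NP-hard, so one often settles for the lower bound given by a convex relaxation.

Kumar, Kolmogorov and Torr [19] compared several such bounds. They found that a simple LP is at least as tight as a large class of nonlinear relaxations, and they then designed cone constraints which improve on that LP. A more basic question remains: does a nonlinear cone provide anything that a comparable number of linear inequalities cannot? We first describe the relaxations involved.

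### 1.1 Integer Programming Formulation

Encode $f$ by $\mathbf x\in\{-1,1\}^{nh}$, where $x_{a;i}=1$ exactly when $f(a)=i$, and let $\mathbf X=\mathbf x\mathbf x^\top$. The energy then equals the affine function
$$e(\mathbf x,\mathbf X;\theta)=\sum_{a,i}\theta^1_{a;i}\frac{1+x_{a;i}}2+\sum_{(a,b)\in\mathcal E,\,i,j}\theta^2_{ab;ij}\frac{1+x_{a;i}+x_{b;j}+X_{ab;ij}}4.\tag{1}$$
Throughout, $\mathbf X$ is symmetric with unit diagonal. A *relaxation* minimizes (1) over a convex feasibility region. It may use auxiliary variables, and every labelling must extend to a feasible point.

### 1.2 Linear Programming Relaxations

Schlesinger's relaxation [25], called LP-S in [19], requires the fractions in (1) to form probability distributions with consistent marginals. We allow any other LP relaxation as well. Its *size* is its number of inequalities. Equations are never counted, which only strengthens our lower bounds. Our constructions add numbers of variables and equations of the same order as the number of inequalities they add.

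### 1.3 Quadratic and Second Order Cone Programming Relaxations

Kim and Kojima [18] relax $\mathbf X=\mathbf x\mathbf x^\top$ to constraints
$$\|\mathbf U^\top\mathbf x\|^2\le\mathbf U\mathbf U^\top\bullet\mathbf X,\tag{2}$$
where $\bullet$ is the Frobenius product. The relaxation SOCP-MS [21] imposes (2) on edges. It is equivalent to the quadratic programming (QP) relaxation of [22], and LP-S dominates both [19]. The stronger relaxations SOCP-C and SOCP-Q of [19] impose (2) on cycles and cliques.

A general second order cone constraint has the form
$$\|(y_1,\dots,y_d)\|\le y_0,\tag{3}$$
where each $y_i$ is an affine function of the variables. The *size* of an SOCP is its number of linear inequalities plus the total dimension of its cones.

Ben-Tal and Nemirovski [5] approximate (3) from outside, within $\varepsilon$, using $O(d\log(1/\varepsilon))$ linear inequalities. An outer approximation can weaken the bound. Shrinking it can cut off labellings, since every labelling satisfies (2) with equality.

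### 1.4 Semidefinite Programming Relaxations

Constraint (2) is the trace of the valid constraint
$$\mathbf U^\top(\mathbf X-\mathbf x\mathbf x^\top)\mathbf U\succeq0.\tag{4}$$
If $\mathbf U$ has $k-1$ columns, Schur's complement turns (4) into a linear matrix inequality (LMI) of order $k$. A semidefinite program (SDP) has *order $s$ and size $r$* if it consists of linear equations and $r$ LMIs of order at most $s$. Constraint (3) holds exactly when there are $g_1,\dots,g_d$ with
$$\begin{pmatrix}g_i&y_i\\y_i&y_0\end{pmatrix}\succeq0\quad(1\le i\le d),\qquad\sum_ig_i\le y_0.\tag{5}$$
Hence an LP or SOCP of size $r$ is an SDP of order two and size at most $r$.

Fawzi [12] proved that the $3\times3$ semidefinite cone has no exact SOCP representation, and [2, 24] extend this to higher orders. These theorems do not settle our question, because there are only finitely many labellings and a large enough LP dominates every relaxation. The lower bounds of [7, 13] for polyhedral approximation grow with the order of the matrices. They do not address a fixed order.

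## 2 Comparing Relaxations

Following [19], relaxation A *dominates* relaxation B if the optimal value of A is at least that of B for every $\theta$. This holds whenever the feasibility region of A, projected to $(\mathbf x,\mathbf X)$, lies inside that of B. Regions are held fixed while $\theta$ varies. Without this convention, the single inequality $e\ge\min_fQ(f;\theta)$ would dominate everything.

**Our Results:** In section 3 we prove that each constraint (2), for any real $\mathbf U$, can be replaced by polynomially many linear inequalities without weakening the relaxation. In section 4 we do the same for general cones, provided their entries have bounded precision at the labellings. Both results give containment of feasibility regions, so they hold however the cone constraints were selected.

In section 5 we prove that one constraint (4) with two columns can require an LP or SOCP of exponential size. We also separate order $2s-1$ from order $s$ for every fixed $s\ge2$. These examples use coefficients and potentials with $O(n)$ bits. In section 6 we obtain lower bounds polynomial in $1/\varepsilon$ for approximating semidefinite cones of fixed order. We know of no earlier bounds of this kind.

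## 3 LP vs. Convex Quadratic Constraints

We need a polyhedron which lies above the parabola $t\mapsto t^2$ and touches it at exponentially many prescribed points. We use the reflection technique of [5, 17]. For consecutive integer points the construction is known [6, 16].

A *fold* with centre $c$ is the map $t\mapsto|t-c|$. A sequence $c_1,\dots,c_J$ *collapses* a set $T\subset\mathbb R$ if these folds, applied in order, send every element of $T$ to $0$.

**Lemma 1:** Suppose that $c_1,\dots,c_J$ collapses $T$. The system
$$t_0=t,\qquad t_j\ge|t_{j-1}-c_j|\ \ (1\le j\le J),\qquad t_J=0,\qquad g=\sum_{j=1}^J(2c_jt_{j-1}-c_j^2)\tag{6}$$
has $2J$ linear inequalities and implies $g\ge t^2$. For each $t\in T$ it has a solution with $g=t^2$.

*Proof.* We have $t_{j-1}^2-t_j^2\le t_{j-1}^2-(t_{j-1}-c_j)^2=2c_jt_{j-1}-c_j^2$. Summing over $j$ gives $t^2\le g$. For $t\in T$, the choice $t_j=|t_{j-1}-c_j|$ is feasible and gives equality. ∎

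For an integer $L\ge0$, the $L+3$ folds with centres
$$0,\quad 2^{L-1},\ \dots,\ 2,\ 1,\quad\tfrac12,\ \tfrac12\tag{7}$$
send each $t\in[-2^L,2^L]$ to $\operatorname{dist}(t,\mathbb Z)$. Indeed, the folds with integer centres preserve this distance and bring $t$ into $[0,1]$. The last two then give $\min(t,1-t)$. In particular, (7) collapses the integers in $[-2^L,2^L]$.

To handle real coefficients we combine (7) with repeated Diophantine approximation, in the manner of Frank and Tardos [14].

**Lemma 2:** For every $\mathbf w\in\mathbb R^d$, the set $T(\mathbf w)=\{\mathbf w^\top\mathbf z:\mathbf z\in\{-1,1\}^d\}$ is collapsed by $O(d^2\log(2d))$ folds.

*Proof.* We induct on the number of nonzero entries of $\mathbf w$. The case $\mathbf w=0$ needs no folds. Scaling a set and all centres by the same positive factor preserves collapsing, so assume $\max_i|w_i|=1$.

Dirichlet's theorem gives an integer $1\le\kappa\le(2d)^d$ such that every $\kappa w_i$ is within $1/(2d)$ of an integer. Write $\kappa\mathbf w=\mathbf w'+\mathbf w''$, with $\mathbf w'$ integral and $|w''_i|\le1/(2d)$. Then $w''_i=0$ whenever $w_i\in\{0,1,-1\}$, so $\mathbf w''$ has fewer nonzero entries than $\mathbf w$.

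For $\mathbf z\in\{-1,1\}^d$ we have $|\mathbf w''^\top\mathbf z|\le1/2$. Since $T(\mathbf w'')$ is symmetric,
$$\operatorname{dist}(\kappa\mathbf w^\top\mathbf z,\mathbb Z)=|\mathbf w''^\top\mathbf z|\in T(\mathbf w'').$$
Also $|\kappa\mathbf w^\top\mathbf z|\le d(2d)^d$. Thus (7) maps $T(\kappa\mathbf w)$ into $T(\mathbf w'')$ with $O(d\log(2d))$ folds. There are at most $d$ such stages. ∎

**Theorem 1:** Let a relaxation consist of linear constraints and $n_C$ constraints $\|\mathbf U^\top\mathbf z\|^2\le y$. In each of these, $\mathbf U$ is any real matrix, $y$ is any affine function, and $\mathbf z$ lists at most $d$ variables which equal $\pm1$ at every extended labelling. Then the relaxation is dominated by an LP relaxation which keeps the linear constraints and adds $O(n_Cd^3\log(2d))$ inequalities.

If $\mathbf U$ has integer entries of absolute value at most $2^b$, its constraint needs only $O(b+\log(2d))$ explicit inequalities per column.

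*Proof.* By refactoring $\mathbf U\mathbf U^\top$, we may assume that $\mathbf U$ has at most $d$ columns. For each column $\mathbf w$, introduce the system (6) with $t=\mathbf w^\top\mathbf z$, the centres of Lemma 2, and output $g_{\mathbf w}$. Replace the quadratic constraint by $\sum_{\mathbf w}g_{\mathbf w}\le y$. By Lemma 1, the new constraints imply the old one, and every labelling remains feasible. For integer $\mathbf U$, keep its columns and use (7) in place of Lemma 2. ∎

The theorem covers all constraints (2), whatever graph supports them. This includes SOCP-C, whose coefficients are in general irrational. A clique constraint of SOCP-Q on $d$ variables costs $O(\log d)$ inequalities. The same substitution applies to the objective of a convex QP relaxation. It gives an LP whose value lies between the QP value and the MAP energy, and whose new constraints depend only on the quadratic part of the objective.

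## 4 LP vs. SOCP

In a general cone (3) the right-hand side varies too. We must therefore touch a conic at ratios of integers. We do this by carrying out Euclid's algorithm with folds.

**Lemma 3:** For each integer $L\ge1$ there is an explicit polyhedral cone $\Pi_L$ of positive semidefinite $2\times2$ matrices which contains $(i,j)^\top(i,j)$ for all integers $|i|,|j|\le2^L$. It is the projection of a homogeneous system with $O(L^2)$ inequalities.

*Proof.* A *matrix fold* with centre $c$ links symmetric matrices $S$ and $S'$ by
$$S'_{11}=S_{11}-2cS_{12}+c^2S_{22},\qquad S'_{22}=S_{22},\qquad S'_{12}\ge|S_{12}-cS_{22}|.$$
A *round* consists of matrix folds with the centres (7), followed by an exchange of the two diagonal entries. Let $\Pi_L$ be the set of matrices which $L+1$ rounds link to a nonnegative diagonal matrix.

Suppose $S'\succeq0$. Replacing its off-diagonal entry by $S_{12}-cS_{22}$ keeps it positive semidefinite, and the resulting matrix is congruent to $S$. Hence $S\succeq0$. Working backwards, every member of $\Pi_L$ is positive semidefinite.

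Now start from $(i,j)^\top(i,j)$, where we may assume $j\ge0$, and take equality in every fold. A fold replaces $(i,j)$ by $(|i-cj|,j)$. If $j>0$, a round therefore replaces $(i,j)$ by $(j,i')$, where $i'=j\operatorname{dist}(i/j,\mathbb Z)$ is an integer in $[0,j/2]$. Within $L+1$ rounds one entry of the pair becomes zero, and later rounds keep one entry zero. The final matrix is then nonnegative and diagonal. ∎

We say that an SOCP relaxation has *precision* $B\ge1$ if every labelling has a feasible extension with the following property: in each constraint (3), the vector $(y_0,\dots,y_d)$ is a multiple of an integer vector with entries of absolute value at most $2^B$.

Suppose that the coefficients are rational and that the auxiliary variables, if any, stand for products of entries of $\mathbf x$. Then $B$ is polynomial in the encoding length. The same holds if the auxiliary variables take rational values of polynomial bit length.

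**Theorem 2:** Every SOCP relaxation of size $r$ and precision $B$ is dominated by an explicit LP relaxation of size $O(rB^2)$.

*Proof.* Write each cone in the form (5), and require its $2\times2$ matrices to lie in $\Pi_B$. This implies the original constraint. At a labelling with $y_0>0$, set $g_i=y_i^2/y_0$. The $i$-th matrix is then a positive multiple of $(y_i,y_0)^\top(y_i,y_0)$, which lies in $\Pi_B$, and $\sum_ig_i\le y_0$. If $y_0=0$, all the $y_i$ vanish and we set $g_i=0$. ∎

## 5 SOCP vs. SDP

We now show that Theorem 2 has no analogue for matrices of order three.

**Notation:** Write $[N]=\{0,\dots,N-1\}$. Given integers $k\ge3$ and $B\ge1$, let $m=k-2$ and $N=2^B$. Let $Y$ be the least power of two with $Y\ge3m^2BN^2$. Define the matrix
$$M\big((\boldsymbol\alpha,\beta),(\mathbf p,q)\big)=(q-\boldsymbol\alpha^\top\mathbf p-\beta)^2,\qquad\boldsymbol\alpha,\mathbf p\in[N]^m,\quad\beta,q\in[Y].\tag{8}$$
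Its entries are at most $4Y^2$. The sign $\le$ between matrices is entrywise. Constants in $O(\cdot)$ may depend on the orders $k$ and $s$.

### 5.1 The SDP-k Relaxation

Take $n=mB+\log_2Y=kB+O(\log B)$ binary random variables, all of them neighbours. Read a labelling as the binary digits of $(\mathbf p,q)$. Each row of $M$ is a quadratic polynomial in these digits, so it is a pairwise energy with integer potentials of $O(n)$ bits. Let $\Theta$ be this family of potentials. Each member has least energy $0$, attained at $\mathbf p=0$, $q=\beta$.

The vector $(\mathbf p,q,1)$ equals $\mathbf V\binom1{\mathbf x}$ for a fixed matrix $\mathbf V$ involving only the constant and the variables $x_{a;1}$. The relaxation SDP-$k$ consists of LP-S and the single LMI
$$\mathbf S:=\mathbf V\begin{pmatrix}1&\mathbf x^\top\\\mathbf x&\mathbf X\end{pmatrix}\mathbf V^\top\succeq0.\tag{9}$$
This is a constraint (4) of order $k$. For the row $(\boldsymbol\alpha,\beta)$, the objective (1) equals $\mathbf u^\top\mathbf S\mathbf u$ with $\mathbf u=(-\boldsymbol\alpha,1,-\beta)$. Hence SDP-$k$ has value $0$ throughout $\Theta$, and is exact there.

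### 5.2 From Relaxations to Factorizations

An *order-$s$ factorization with $r$ terms* writes the $(\theta,f)$ entry of a matrix as $\sum_{j=1}^rA_j(\theta)\bullet S_j(f)$, with positive semidefinite factors of order at most $s$. The *nonnegative rank* is the least number of terms in an order-one factorization. The next lemma is standard [15, 26].

**Lemma 4:** Let $F$ be the feasibility region of an SDP of order $s$ and size $r$. Let $z_f$ be points of $F$, and let $e_\theta$ be affine functions which are nonnegative on $F$. Then the matrix $e_\theta(z_f)$ has an order-$s$ factorization with $r+1$ terms.

*Proof.* Write the LMIs as $S_j(z)\succeq0$. Restrict $z$ to the affine hull of $F$, and replace the $j$-th cone by its smallest face containing $S_j(F)$. A relative interior point of $F$ is then strictly feasible. Each face is self-dual within its span. Conic duality therefore gives $e_\theta=c_\theta+\sum_jA_j(\theta)\bullet S_j$ on $F$, with $c_\theta\ge0$ and $A_j(\theta)\succeq0$. ∎

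We next pass to a nonnegative factorization, at the cost of a small error. The proof first rescales the factors, an idea also used in [10].

**Lemma 5:** Let $s\ge2$ and $R,\delta>0$. Suppose that a finite matrix $M_0\le R$ has an order-$s$ factorization with $r$ terms, and put $J=\lceil(s^3rR/\delta)^{1/2}\rceil$. Then some $M'$ with $M_0\le M'\le M_0+\delta$ has nonnegative rank $O(rJ^{s-2}\log(2J))$.

*Proof.* Splitting the factors into rank-one parts writes $M_0$ as a sum of at most $s^2r$ matrices $(\mathbf u(\theta)^\top\mathbf v(f))^2$, with $\mathbf u,\mathbf v\in\mathbb R^s$. Consider one of them.

Among the vectors $\mathbf v(f)$, choose a basis of their span with maximum volume. Replace each $\mathbf v$ by its coordinates in this basis, and each $\mathbf u$ by its inner products with the basis vectors. Pad with zeros if necessary. The matrix is unchanged. By Cramer's rule $|v_i|\le1$, and $u_i^2\le R$ because $M_0\le R$.

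Divide the columns into $s$ classes according to which $|v_i|$ is largest. In the last class, say, $\mathbf v=\rho\mathbf t$ with $|\rho|\le1$ and $\mathbf t\in[-1,1]^{s-1}\times\{1\}$. Round the entries of $\mathbf t$ independently and without bias to adjacent multiples of $1/J$, obtaining $\mathbf t'$. Then
$$0\le\rho^2\,\mathbb E(\mathbf u^\top\mathbf t')^2-(\mathbf u^\top\mathbf v)^2\le sR/J^2.$$
Making this replacement in every summand defines $M'$, with total error at most $\delta$.

Each new column is a nonnegative combination of columns of the matrix $(\mathbf u^\top\mathbf t')^2$, where $\mathbf t'$ ranges over the grid. Fix $t'_1,\dots,t'_{s-2}$, in one of $(2J+1)^{s-2}$ ways. The entries then have the form $(u'+u''t)^2$, where $u',u''$ depend only on the row and $t$ is an integer in $[-J,J]$. The affine function $u'^2+2u'u''t+u''^2g$ is nonnegative on the polyhedron (6). By (7), Lemma 1 and Lemma 4, this block has nonnegative rank $O(\log(2J))$. Summing over blocks, classes and summands proves the lemma. ∎

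### 5.3 One Point and One Line

Put $\Gamma=mB$, $D=\Gamma N$ and $H=2\Gamma N^2$. A *line* $\ell=(\alpha,\beta)$ and a *point* $\omega=(p,q)$ are elements of $[N]\times\mathbb Z_H$. We define two distributions on pairs $(\ell,\omega)$. Choose $\alpha,p,t\in[N]$ and $\beta\in\mathbb Z_H$ independently and uniformly, and set
$$\mu:\ \ q=\alpha p+\beta+t,\qquad\qquad\nu:\ \ q=\alpha p+\beta+t+D\pmod H.$$
Under both distributions, $\ell$ is uniform and $\omega$ is uniform.

We first show that product functions can hardly distinguish $\mu$ from $\nu$. This is a discrete estimate of the kind used in Roth's method for point-line incidences [11, 23]. A related discrepancy bound for halfplanes appears in [1].

**Lemma 6:** Let $\lambda=(30\Gamma/N)^{1/2}$. All complex functions $\varphi(\ell)$ and $\psi(\omega)$ satisfy
$$|\mathbb E_\mu\varphi\psi-\mathbb E_\nu\varphi\psi|\le\lambda\|\varphi\|\,\|\psi\|,$$
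where the norms are $L^2$ norms for the uniform probability measure.

*Proof.* Write $\chi(t)=\exp(2\pi\mathrm it)$, and let $\xi$ range over the multiples of $1/H$ in $(-\frac12,\frac12]$. Expand $\varphi=\sum_\xi\varphi_\xi(\alpha)\chi(-\xi\beta)$ and $\psi=\sum_\xi\psi_\xi(p)\chi(\xi q)$. Averaging over $\beta$, the difference of expectations becomes
$$\sum_{\xi\ne0}\big(1-\chi(\xi D)\big)\,w(\xi)\,\mathbb E_{\alpha,p}\big[\varphi_\xi(\alpha)\psi_\xi(p)\chi(\xi\alpha p)\big],\tag{10}$$
where $w(\xi)=\mathbb E_t\chi(\xi t)$ satisfies $|w(\xi)|\le\min\{1,1/(2N|\xi|)\}$.

The large sieve inequality [20] states that if the numbers $\gamma_j$ are $\delta$-separated modulo $1$, then
$$\sum_j\Big|\sum_{p\in[N]}c_p\chi(\gamma_jp)\Big|^2\le(N+\delta^{-1})\sum_p|c_p|^2.$$
Split $[N]$ into at most $1+2N|\xi|$ runs of at most $\lfloor1/|\xi|\rfloor$ consecutive values of $\alpha$. Within a run, the numbers $\xi\alpha$ are $|\xi|$-separated modulo $1$. By the large sieve and Cauchy–Schwarz, the expectation in (10) has modulus at most $\sigma_\xi\|\varphi_\xi\|\|\psi_\xi\|$, where
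$$\sigma_\xi^2=\frac{(N+1/|\xi|)(1+2N|\xi|)}{N^2}=\frac3N+\frac1{N^2|\xi|}+2|\xi|.$$
Since $|1-\chi(\xi D)|^2\le\min\{4,4\pi|\xi|D\}$, we obtain
$$|1-\chi(\xi D)|^2|w(\xi)|^2\sigma_\xi^2\le\frac{12}N+\frac{4\pi\Gamma}N+\frac4N\le\lambda^2.$$
Cauchy–Schwarz over $\xi$ and Parseval's identity complete the proof. ∎

Braverman and Weinstein [9] showed that small discrepancy forces a protocol to reveal information. The following inequality plays that role here.

**Lemma 7:** Let $\varphi,\psi\ge0$, and put $\bar\varphi(\omega)=\mathbb E_\mu[\varphi\mid\omega]$ and $\bar\psi(\ell)=\mathbb E_\mu[\psi\mid\ell]$. For every $\Lambda>0$,
$$\mathbb E_\mu\min\{\varphi\psi,\Lambda\bar\varphi\bar\psi\}\le\mathbb E_\nu\varphi\psi+\lambda\sqrt\Lambda\;\mathbb E_\mu\varphi\psi.$$

*Proof.* Let $\zeta$ be a Cauchy random variable with $\mathbb E\exp(\mathrm i\zeta t)=\exp(-|t|/2)$. For $a,b>0$ we have $\min\{a,b\}=\sqrt{ab}\;\mathbb E(a/b)^{\mathrm i\zeta}$. Define
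$$\varphi^\zeta(\ell)=(\varphi\bar\psi)^{1/2}(\varphi/\bar\psi)^{\mathrm i\zeta},\qquad\psi^\zeta(\omega)=(\psi\bar\varphi)^{1/2}(\psi/\bar\varphi)^{\mathrm i\zeta},$$
each taken to be zero where its square root vanishes. At every pair $(\ell,\omega)$,
$$\min\{\varphi\psi,\Lambda\bar\varphi\bar\psi\}=\sqrt\Lambda\;\mathbb E_\zeta\big[\Lambda^{-\mathrm i\zeta}\varphi^\zeta(\ell)\psi^\zeta(\omega)\big].$$
Moreover $\|\varphi^\zeta\|^2=\|\psi^\zeta\|^2=\mathbb E_\mu\varphi\psi$. By Lemma 6, the expectations of the minimum under $\mu$ and $\nu$ differ by at most $\lambda\sqrt\Lambda\,\mathbb E_\mu\varphi\psi$. Under $\nu$, bound the minimum by $\varphi\psi$. ∎

### 5.4 Many Points and Lines

We now add up $m$ independent copies by the direct sum argument of information complexity [3, 4]. Information complexity was applied to LP lower bounds in [8].

**Lemma 8:** If $M\le M'\le M+N^2$ and $M'$ has nonnegative rank $r$, then
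$$r+1\ge\Big(\frac N{3000\,mB^3}\Big)^{m/2}.$$

*Proof.* We may assume $N>3000mB^3$. In particular $B>5$ and $\Gamma\le N$.

*A random term.* Represent $\mathbb Z_H$ by $[H]$. To lines $\boldsymbol\ell=(\ell_1,\dots,\ell_m)$ assign the row $(\boldsymbol\alpha,D+\sum_i\beta_i)$. To points $\boldsymbol\omega=(\omega_1,\dots,\omega_m)$ assign the column $(\mathbf p,\sum_iq_i)$. Both exist by the choice of $Y$.

Call $\boldsymbol\omega$ *good* if every $q_i\ge2N^2$. A uniform $\boldsymbol\omega$ is good with probability at least $1-1/B$. Since $\alpha_ip_i+t_i+D\le2N^2$, no reduction modulo $H$ occurs when $\boldsymbol\omega$ is good.

Let $\nu_i$ be the product distribution with $\nu$ in coordinate $i$ and $\mu$ in the others. For good $\boldsymbol\omega$, the assigned entry of $M$ is
$$\Big(D-\sum_jt_j\Big)^2\in[(D-mN)^2,D^2]\ \text{ under }\mu^m,\qquad\Big(\sum_jt_j\Big)^2\le m^2N^2\ \text{ under }\nu_i.$$
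Divide the assigned entry of $M'$ by $D^2+N^2$, and replace it by zero when $\boldsymbol\omega$ is not good. The result has the form
$$G(\boldsymbol\ell,\boldsymbol\omega)=\sum_{j=1}^r\varphi_j(\boldsymbol\ell)\psi_j(\boldsymbol\omega),\qquad\varphi_j,\psi_j\ge0.$$
We have $G\le1$ on the support of $\mu^m$, and
$$\mathbb E_{\mu^m}G\ge\Big(1-\frac1B\Big)\frac{(\Gamma-m)^2}{\Gamma^2+1}\ge1-\frac3B,\qquad\mathbb E_{\nu_i}G\le\frac{m^2+1}{\Gamma^2}\le\frac1B.\tag{11}$$
Draw $(\boldsymbol\ell,\boldsymbol\omega)$ from $\mu^m$. Then let $K=j$ with probability $\varphi_j\psi_j$, and let $K=0$ with the remaining probability $1-G$.

*One coordinate.* Fix $i$, and let $W=(\boldsymbol\ell_{<i},\boldsymbol\omega_{>i})$. Given $W$, the three variables $\boldsymbol\ell_{>i}$, $\boldsymbol\omega_{<i}$ and $(\ell_i,\omega_i)$ are independent, and the last has law $\mu$. Average $\varphi_j$ over $\boldsymbol\ell_{>i}$ and $\psi_j$ over $\boldsymbol\omega_{<i}$, conditionally on $W$. For $j\ne0$ this gives
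$$\Pr[K=j\mid W,\ell_i,\omega_i]=\varphi_{j,W}(\ell_i)\,\psi_{j,W}(\omega_i).$$
The other coordinates have the same law under $\nu_i$, so
$$\mathbb E_W\sum_{j=1}^r\mathbb E_\nu\varphi_{j,W}\psi_{j,W}=\mathbb E_{\nu_i}G.\tag{12}$$

Consider the log-likelihood ratios, evaluated at the sampled value of $K$,
$$L_1=\ln\frac{\Pr[K\mid W,\ell_i,\omega_i]}{\Pr[K\mid W,\omega_i]},\qquad L_2=\ln\frac{\Pr[K\mid W,\ell_i,\omega_i]}{\Pr[K\mid W,\ell_i]},$$
and put $Z_i=L_1+L_2$. When $K=j\ne0$, we have $Z_i=\ln\big(\varphi\psi/(\bar\varphi\bar\psi)\big)$, where $\varphi=\varphi_{j,W}$ and $\psi=\psi_{j,W}$.

Take $\Lambda=N/(30mB^3)>1$, so that $\lambda\sqrt\Lambda=1/B$. Apply Lemma 7 for each $j$ and $W$, sum over $j$, and average over $W$. By (11) and (12),
$$\Pr[K\ne0\text{ and }Z_i\le\ln\Lambda]\le2/B.$$
Since $\Pr[K=0]\le3/B$, it follows that $\Pr[Z_i>\ln\Lambda]\ge1-5/B$.

Each $L\in\{L_1,L_2\}$ satisfies $\mathbb E\exp(-L)\le1$ and $\max\{-L,0\}\le\exp(-L-1)$. Hence the negative part of $Z_i$ has expectation less than $1$. Using $\Lambda\le2^B$, we get
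$$\mathbb EZ_i\ge\Big(1-\frac5B\Big)\ln\Lambda-1\ge\ln\Lambda-5\ln2-1\ge\ln\frac N{3000\,mB^3}.\tag{13}$$

*All coordinates.* In terms of mutual information,
$$\mathbb EZ_i=I(K;\ell_i\mid\boldsymbol\ell_{<i},\boldsymbol\omega_{\ge i})+I(K;\omega_i\mid\boldsymbol\ell_{\le i},\boldsymbol\omega_{>i}).$$
Given $(\boldsymbol\ell_{<i},\boldsymbol\omega_{\ge i})$, the variables $\ell_i$ and $\boldsymbol\omega_{<i}$ are independent. So the first term is at most $I(K;\ell_i\mid\boldsymbol\ell_{<i},\boldsymbol\omega)$. Likewise, the second is at most $I(K;\omega_i\mid\boldsymbol\ell,\boldsymbol\omega_{>i})$. The chain rule gives
$$\sum_i\mathbb EZ_i\le I(K;\boldsymbol\ell\mid\boldsymbol\omega)+I(K;\boldsymbol\omega\mid\boldsymbol\ell)\le2\ln(r+1).$$
Together with (13), this proves the lemma. ∎

**Lemma 9:** Fix $s\ge2$ and $k\ge2s-1$. If $M\le M_0\le M+N^2/2$ and $M_0$ has an order-$s$ factorization with $r$ terms, then $r\ge2^{(k-2s+2)B/s-O(\log B)}$ as $B\to\infty$.

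*Proof.* We may assume $r\le N^k$. Apply Lemma 5 with $R=5Y^2$ and $\delta=N^2/2$. Then $J=O(BN\sqrt r)$ and $\log(2J)=O(B)$. The resulting matrix satisfies $M\le M'\le M+N^2$ and has nonnegative rank at most $r^{s/2}N^{s-2}B^{O(1)}$. By Lemma 8, this rank is at least $N^{(k-2)/2}B^{-O(1)}$. Solving for $r$ gives the claim. ∎

### 5.5 The Separation

We can now bound the size of any relaxation that matches SDP-$k$ on $\Theta$, even up to a large additive error.

**Theorem 3:** Fix $s\ge2$ and $k\ge2s-1$. Consider any SDP relaxation of order $s$, with arbitrary real coefficients and auxiliary variables, whose value is at least $-N^2/2$ for every $\theta\in\Theta$. Its size is at least
$$2^{(k-2s+2)B/s-O(\log B)}.$$
In particular:

(i) every LP or SOCP relaxation which dominates SDP-3 has size at least $2^{n/6-O(\log n)}$;

(ii) every SDP relaxation of order $s$ which dominates SDP-$(2s-1)$ has size $2^{\Omega(n)}$.

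*Proof.* The functions $e(\cdot\,;\theta)+N^2/2$, for $\theta\in\Theta$, are nonnegative on the feasibility region. Their values at the extended labellings form the matrix $M+N^2/2$. Lemmas 4 and 9 give the bound. Statements (i) and (ii) follow because SDP-$k$ has value $0$ on $\Theta$ and $n=kB+O(\log B)$. ∎

For LP and SOCP, the exponent $(k-2)B/2$ is within a factor of two of the truth, up to lower order terms. To see this, for each $\mathbf p\in[N]^m$ let $T_{\mathbf p}$ be the $k\times2$ matrix mapping $(i,j)$ to $(j\mathbf p,i,j)$. Replace (9) by
$$\mathbf S=\sum_{\mathbf p}T_{\mathbf p}S_{\mathbf p}T_{\mathbf p}^\top,\qquad S_{\mathbf p}\in\Pi_{\log_2Y}.\tag{14}$$
This implies (9), and each labelling satisfies it with a single nonzero summand. Thus an LP of size $O(2^{(k-2)B}B^2)$ dominates SDP-$k$.

## 6 Approximating the Semidefinite Cone

The lower bound has a consequence which does not involve random fields. Let $\Delta_k$ be the set of $k\times k$ positive semidefinite matrices of unit trace. We say that a program *$\varepsilon$-approximates* $\Delta_k$ if its feasibility region projects onto a set $P$ with
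$$\Delta_k\subseteq P\subseteq\{\mathbf S:\mathbf S\succeq-\varepsilon\mathbf I\}.$$
The set $\Delta_2$ is a disc, and an LP of size $O(\log(1/\varepsilon))$ suffices for it [5]. For every larger order, the dependence on $1/\varepsilon$ is polynomial.

**Theorem 4:** Fix $k\ge3$ and let $\varepsilon\to0$. Every LP or SOCP which $\varepsilon$-approximates $\Delta_k$ has size at least
$$\varepsilon^{-(k-2)/4}\big/\log^{O(1)}(1/\varepsilon),$$
and an LP of size $O(\varepsilon^{-(k-2)/2}\log^2(1/\varepsilon))$ suffices. More generally, if $s\ge2$ and $k\ge2s-1$, an SDP of order $s$ needs size at least $\varepsilon^{-(k-2s+2)/(2s)}/\log^{O(1)}(1/\varepsilon)$.

*Proof.* For the rows and columns of (8), put
$$\mathbf u=(-\boldsymbol\alpha/N,\ 1,\ -\beta/N^2),\qquad\mathbf v=(\mathbf p/N,\ q/N^2,\ 1).$$
Then $M=N^4(\mathbf u^\top\mathbf v)^2$. Since $Y<6m^2BN^2$, both $\|\mathbf u\|^2$ and $\|\mathbf v\|^2$ are at most $38m^4B^2$.

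The affine function $\mathbf S\mapsto\mathbf u^\top\mathbf S\mathbf u+\varepsilon\|\mathbf u\|^2$ is nonnegative on $P$. Evaluate it at $\mathbf v\mathbf v^\top/\|\mathbf v\|^2\in\Delta_k$, and multiply that column by $N^4\|\mathbf v\|^2$. If the program has order $s$ and size $r$, Lemma 4 gives an order-$s$ factorization with $r+1$ terms of
$$M_0=M+\varepsilon N^4\|\mathbf u\|^2\|\mathbf v\|^2.$$
Choose the largest $B$ with $\varepsilon\,4^B(38m^4B^2)^2\le1/2$. Then $M_0\le M+N^2/2$ and $N=\Omega(\varepsilon^{-1/2}/\log^2(1/\varepsilon))$. Lemma 9 gives the lower bounds, with $s=2$ for LP and SOCP.

For the upper bound, let $J=\lceil\varepsilon^{-1/2}\rceil$. Consider the integer vectors $\mathbf v\in[-J,J]^k$ having some entry equal to $J$. Enumerate the position of that entry and the values of $k-2$ other entries, and proceed as in (14). This gives a polyhedral cone $\mathcal K$ of positive semidefinite matrices which contains every such $\mathbf v\mathbf v^\top$ and has size $O(J^{k-2}\log^2J)$.

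Any unit vector has the form $\mathbf w=\rho\hat{\mathbf v}/J$, where $|\rho|\le1$ and $\hat{\mathbf v}\in[-J,J]^k$ has an entry equal to $J$. Round the entries of $\hat{\mathbf v}$ independently and without bias to adjacent integers, obtaining $\mathbf v$. Then
$$\mathbf w\mathbf w^\top=(\rho/J)^2\,\mathbb E\,\mathbf v\mathbf v^\top-\mathbf E,$$
where $\mathbf E$ is diagonal with entries in $[0,\varepsilon]$. Let $P$ consist of all differences of a member of $\mathcal K$ and such a diagonal matrix. This set is convex, so it contains $\Delta_k$, and each of its members satisfies $\mathbf S\succeq-\varepsilon\mathbf I$. ∎

## 7 Discussion

The domination observed in [19] for trees and certain cycles extends to all constraints of the form (2), once the LP may use auxiliary variables. That paper closes by asking for the best second order cone constraints for a given problem. By Theorem 1, no choice of constraints (2) has more than a polynomial advantage in size over linear ones. Passing from the trace (2) to the matrix inequality (4) changes this already for two columns.

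The results have some limits. Theorem 2 assumes bounded precision, and we make no claim of exact domination for general cones without it. The separation in Theorem 3 concerns feasibility regions that are independent of the potentials, and it uses potentials with $O(n)$ bits. It is a statement about high accuracy, and does not give a constant-factor gap for bounded weights.

Two questions remain open. The first is the true exponent in Theorem 4, which lies between $(k-2)/4$ and $(k-2)/2$. The second is whether one LMI of order $s+1$ can require exponentially many of order $s$ when $s\ge3$.
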